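\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mb}{\mathcal{M}_\beta}
\newcommand{\Cb}{\mathcal{C}_\beta}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Rate, bias and fluctuations in the mean-field limit of\\
consensus based sampling with Borel cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

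\begin{document}
\maketitle

\begin{abstract}
Consensus based sampling (CBS) drives $J$ particles by the mean and the covariance of the ensemble, both reweighted with a cost function. Its mean-field limit is known for locally Lipschitz costs with matching upper and lower growth, under moment and nondegeneracy conditions. We treat locally bounded Borel costs, assuming that the initial law is carried by their Lebesgue points. No upper growth bound and no nondegeneracy are needed, and for coercive costs no moments are needed either. We prove that the limiting Fokker-Planck equation has a unique global solution and that the particles converge pathwise at the rate $J^{-1/2}$. We then show that the empirical measure has a bias of order $J^{-1}$ and satisfies a central limit theorem. As a consequence, the rate $J^{-1/2}$ is exact unless the initial law is a point mass. An example shows that uniqueness can fail without the Lebesgue point condition.
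\end{abstract}

\section{Introduction}
Consensus based methods use a swarm of interacting particles to minimize a cost function $f:\R^d\to\R$ or to sample approximately from the density proportional to $e^{-f}$. They originate in the consensus based optimization (CBO) scheme of \cite{pttm}, whose mean-field equation was analyzed in \cite{cctt}. The particles see the cost only through the weight
\[
w(x):=\exp\big(-\beta(f(x)-\inf f)\big)\in(0,1],\qquad \beta>0,
\]
which enters the weighted mean and covariance of a probability measure $\mu$,
\[
\Mb(\mu):=\frac{\int x\,w(x)\dd\mu(x)}{\int w\dd\mu},\qquad
\Cb(\mu):=\frac{\int (x-\Mb(\mu))(x-\Mb(\mu))^\top w(x)\dd\mu(x)}{\int w\dd\mu}.
\]
Since only values of $f$ are used, the methods can be run on discontinuous costs, such as error counts or the output of an adaptive solver. Their justification by a mean-field limit, however, has relied on Lipschitz bounds for $f$. This paper removes that requirement for the methods with covariance noise and determines the leading term of the error.

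\subsection{Consensus based methods with covariance noise}
For $\lambda>0$, the particle system introduced in \cite{chsv} is
\begin{equation}\label{eq:particles}
\mathrm{d}\theta^{j,J}_t=-(\theta^{j,J}_t-\Mb(\rho^J_t))\dd t+\sqrt{2\lambda^{-1}\Cb(\rho^J_t)}\dd W^j_t,\qquad
\rho^J_t:=\frac1J\sum_{j=1}^J\delta_{\theta^{j,J}_t},
\end{equation}
with independent Brownian motions $W^1,\dots,W^J$. It is used for optimization when $\lambda=1$ and for sampling when $\lambda=(1+\beta)^{-1}$. We allow all $\lambda,\beta>0$ and refer to \eqref{eq:particles} as CBS. The formal limit as $J\to\infty$ is the McKean-Vlasov SDE
\begin{equation}\label{eq:mckean}
\mathrm{d}\bar\theta_t=-(\bar\theta_t-\Mb(\rho_t))\dd t+\sqrt{2\lambda^{-1}\Cb(\rho_t)}\dd W_t,\qquad \rho_t=\operatorname{Law}(\bar\theta_t),
\end{equation}
with Fokker-Planck equation (FPE)
\begin{equation}\label{eq:fpe}
\partial_t\rho=\nabla\cdot\big((x-\Mb(\rho))\rho+\lambda^{-1}\Cb(\rho)\nabla\rho\big).
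\end{equation}

\subsection{Related Work}
Our starting point is the main theorem of Ko\ss, Weissmann and Zech \cite{kwz}. Extending the compactness argument of \cite{hq}, they prove that $\rho^J_t\to\rho_t$ for each $t$, without a rate. They assume that $f$ is locally Lipschitz with two-sided quadratic growth, that $\rho_0$ has six moments, and that $\Cb(\rho_t)$ is uniformly positive definite.

The strongest earlier result for \eqref{eq:particles} that we know of is due to Gerber, Hoffmann and Vaes \cite{ghv}. They obtain the pathwise rate $J^{-1/2}$ by synchronous coupling. Their costs are locally Lipschitz with a polynomial constant and have upper and lower growth bounds of the same order. The initial law has nondegenerate covariance and sufficiently many moments. For CBO and its variants, see also \cite{ghkv,haug}.

For general particle systems, optimal rates with bounded measurable interaction in the drift were obtained by entropy methods in \cite{jw,hrz}. In CBS the rough interaction also enters the diffusion, so Girsanov's theorem is not available. Zhang \cite{zhang} allows measurable interaction in a uniformly elliptic diffusion and proves propagation of chaos for the Euler scheme at a fixed step size. Central limit theorems and weak errors of order $J^{-1}$ are well known for smooth coefficients \cite{tanaka,cst}. We are not aware of a central limit theorem for CBS, even for smooth $f$.

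Several ingredients below are borrowed. The coupling is the classical one \cite{sznitman}, and we discard an unlikely event by stopping and H\"older's inequality as in \cite{ghv}. The invariant subspace property, and the reduction to an ODE for Gaussian data, are in \cite{chsv}. A splitting of the mean-field process into its initial value and a Gaussian part is used for a CBO variant in \cite{bdp}. Our uniqueness proof is a form of Nagumo's criterion, and the lower bound on $\int w\dd\rho_t$ is of Li--Yau type.

\subsection{Our contribution}
Theorem~\ref{thm:main} improves the CBS limits of \cite{kwz,ghv} in two directions.

First, it weakens the hypotheses. The cost may be discontinuous everywhere and may grow arbitrarily fast, and the covariance may be singular. If $f$ grows at least like $\beta^{-1}(d+2)\log|x|$, the initial law needs no moments. Every cost in \cite{kwz,ghv} is covered, although for bounded costs we ask for initial moments of all orders.

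Second, it strengthens the conclusion. Besides the pathwise rate $J^{-1/2}$, we obtain a bias of order $J^{-1}$, a central limit theorem, and a matching lower bound on the pathwise error for every cost and every non-Dirac initial law that we treat. The test functions are merely Borel. As in \cite{kwz,ghv}, the time horizon is finite.

\paragraph{Structure} Section~\ref{sec:particles} states the assumptions and constructs the particle system. Section~\ref{sec:mfl} contains the main theorem, the intermediate results, and the deduction of the former from the latter. The intermediate results are proved in Appendices~\ref{app:A} and~\ref{app:B}. Appendix~\ref{app:C} records the theorems we quote.

\paragraph{Notation} We fix $T>0$ and write $\mu(g)=\int g\dd\mu$ and $\jb{x}=(1+|x|^2)^{1/2}$. The centered ball of radius $k$ is $B_k$. The symmetric $d\times d$ matrices $\mathbb S^d$ carry the Frobenius norm $|\cdot|$ and the semidefinite order $\preceq$. The vector $G$ is standard Gaussian in $\R^d$, and $P_vg(x)=\E g(x+\sqrt v\,G)$. For a process $\xi$ we set
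\[
\tn{\xi}_p:=\Big(\E\int_0^T|\xi_t|^p\dd t\Big)^{1/p}.
\]
Constants $c,C>0$ may depend on $f,\rho_0,d,\beta,\lambda,T$ and on the exponents and ellipticity bounds at hand. Unless indicated, they do not depend on $J$, on the solution considered, or on the test function.

\section{Solvability of the Particle Approximation}\label{sec:particles}
The first assumption is in force throughout the paper.

\begin{assumption}\label{asp:cost}
The function $f:\R^d\to\R$ is Borel, locally bounded and bounded from below. In addition, one of the following holds:
\begin{enumerate}
\item[(a)] $\sup_x\jb{x}^{d+2}w(x)<\infty$, and $\rho_0$ is any probability measure. We then set $\kappa=-1$.
\item[(b)] $\rho_0$ has moments of all orders. We then set $\kappa=2$.
\end{enumerate}
\end{assumption}

We call a Borel function $g$ \emph{admissible} if $|g(x)|\le\jb{x}^\kappa$ for all $x$. In both cases $\jb{x}^2w$ is a multiple of an admissible function, and $\jb{x}^{\kappa+1}$ has all moments under $\rho_0$.

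The second assumption is needed only because the noise has not yet smoothed the law at $t=0$.

\begin{assumption}\label{asp:leb}
Let $H$ be the affine hull of the support of $\rho_0$. Then $\rho_0$-almost every $x$ is a Lebesgue point of $f|_H$. That is, the average of $|f-f(x)|$ over $H\cap(x+B_r)$ tends to zero as $r\to0$.
\end{assumption}

This holds for every $\rho_0$ if $f$ is continuous, and for every $f$ if $\rho_0$ has a density.

By a \emph{solution} of \eqref{eq:particles} we mean a continuous adapted process satisfying the equation on some filtered probability space, on which $(W^1,\dots,W^J)$ is a Brownian motion for the filtration $(\mathcal F_t)$.

\begin{theorem}\label{thm:particles}
For every $J\ge1$, the system \eqref{eq:particles} has a solution on $[0,T]$ with initial law $\rho_0^{\otimes J}$.
\end{theorem}

The proof combines Krylov's existence theorem with the observation that the ensemble cannot lose a dimension in finite time. For locally Lipschitz $f$ the solution is strong and unique \cite[Theorem 2.2]{ghv}. For Borel $f$ we do not claim uniqueness. All our estimates hold for every solution.

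\section{Mean-Field Limit}\label{sec:mfl}

\begin{definition}
A weak solution of \eqref{eq:fpe} is a weakly continuous flow $(\rho_t)_{t\in[0,T]}$ of probability measures starting at $\rho_0$ such that $\int_0^T\rho_t(\jb{x}^2w)\dd t<\infty$ and, for all $\varphi\in C_c^2(\R^d)$ and $t\le T$,
\[
\rho_t(\varphi)=\rho_0(\varphi)+\int_0^t\rho_s\Big((\Mb(\rho_s)-x)\cdot\nabla\varphi+\lambda^{-1}\Tr\big(\Cb(\rho_s)\nabla^2\varphi\big)\Big)\dd s .
\]
\end{definition}

This class contains the one used in \cite{kwz}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:cost} and~\ref{asp:leb} hold. Then \eqref{eq:fpe} has exactly one weak solution $(\rho_t)$, and it is the marginal flow of a strong solution of \eqref{eq:mckean}.

For each $J$, take any solution of \eqref{eq:particles} with initial law $\rho_0^{\otimes J}$. Let $\bar\theta^j$ be the solution of \eqref{eq:mckean} with initial value $\theta_0^{j,J}$ and noise $W^j$, and put $D^{j,J}:=\sup_{t\le T}|\theta^{j,J}_t-\bar\theta^j_t|$. For every $p>0$ and every admissible $g$ the following hold.
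\begin{enumerate}
\item \emph{(Rate.)} For all $j\le J$,
\[
\E\big[(1\wedge D^{j,J})^p\big]+\E\int_0^T|\rho^J_t(g)-\rho_t(g)|^p\dd t\le CJ^{-p/2}.
\]
If $\rho_0$ has a moment of some order $q>p$, then also $\E[(D^{j,J})^p]\le CJ^{-p/2}$.
\item \emph{(Bias.)} $\displaystyle\int_0^T\big|\E\rho^J_t(g)-\rho_t(g)\big|^p\dd t\le CJ^{-p}$.
\item \emph{(Fluctuations.)} The process $\sqrt J(\rho^J_t(g)-\rho_t(g))_{t\le T}$ converges in law in $L^2(0,T)$ to the centered Gaussian process \eqref{eq:limit}.
\item \emph{(Exactness.)} If $\rho_0$ is not a Dirac measure, then
$\liminf_{J\to\infty}\sqrt J\min_{j\le J}\E[1\wedge D^{j,J}]>0$.
\end{enumerate}
\end{theorem}

By part~1 and the law of large numbers for the $\bar\theta^j$, the empirical measure on $C([0,T];\R^d)$ converges in probability to the law of $\bar\theta$. This implies the pointwise convergence in \cite{kwz}. Under the assumptions on $f$ and $\rho_0$ made there, part~1 gives the rate $J^{-1/2}$ in $L^p$ for every $p<6$.

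The argument has four stages.
\begin{enumerate}
\item We reduce the FPE to an ODE for the accumulated drift and covariance, and solve it globally.
\item The Lipschitz constant of this ODE is $o(1/t)$ as $t\to0$. Hardy's inequality then gives uniqueness and stability.
\item For any adapted elliptic coefficients shared by all particles, the empirical measure is within $J^{-1/2}$ of the law determined by the accumulated coefficients. This is Proposition~\ref{prop:key}, the central estimate.
\item The stopped particle system therefore solves the ODE up to a small error. Stability gives the rate, and linearization gives the other three assertions.
\end{enumerate}

\subsection{Moment Estimates}
Without an upper growth bound on $f$, the usual bound for $\Mb$ and $\Cb$ by the second moment of the ensemble is not available. We will only need moments on an event of probability smaller than any power of $J$, so polynomial growth in $J$ suffices.

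\begin{lemma}\label{lem:moments}
If $q>0$ and $\rho_0(|x|^q)<\infty$, then every solution of \eqref{eq:particles} with initial law $\rho_0^{\otimes J}$ satisfies
$\E\sup_{t\le T}\max_{j}|\theta^{j,J}_t|^q\le CJ^{C}$.
\end{lemma}

\subsection{Properties of the McKean-Vlasov SDE}
Let $\mathbb V=\R^d\times\mathbb S^d$. For $\eta=(m,\Sigma)\in\mathbb V$ with $\Sigma\succeq0$, define an operator $Q^t_\eta$ and a probability measure $\rho_{t,\eta}$ by
\[
Q^t_\eta g(y):=\E\, g\big(e^{-t}(y+m+\sqrt\Sigma\,G)\big),\qquad \rho_{t,\eta}(g):=\rho_0(Q^t_\eta g).
\]
We collect the weighted moments in one matrix valued function, and recover the coefficients from it:
\[
\Phi(x):=w(x)\begin{pmatrix}1&x^\top\\ x&xx^\top\end{pmatrix},\qquad
F_t\begin{pmatrix}z&y^\top\\ y&A\end{pmatrix}:=\Big(e^t\frac yz,\ \frac{2e^{2t}}{\lambda}\Big(\frac Az-\frac{yy^\top}{z^2}\Big)\Big).
\]
Thus $F_t(\mu(\Phi))=(e^t\Mb(\mu),2\lambda^{-1}e^{2t}\Cb(\mu))$. The entries of $\Phi$ are multiples of admissible functions, and we apply estimates for admissible functions to $\Phi$ entrywise. For $\Lambda\ge2$ consider the compact convex set
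\[
K_\Lambda:=\{(b,a)\in\mathbb V:\ |b|\le\Lambda,\ \Lambda^{-1}I\preceq a\preceq\Lambda I\}.
\]
The second component of $F_t$ is a positive multiple of a Schur complement. Hence, on any compact set of positive definite matrices, $F_t$ takes values in some $K_\Lambda$ and has bounded first and second derivatives, uniformly in $t\le T$.

\begin{lemma}\label{lem:reduction}
The weak solutions of \eqref{eq:fpe} are exactly the flows $\rho_t=\rho_{t,\eta_t}$ with
\begin{equation}\label{eq:ode}
\eta_t=\int_0^tF_s(\rho_{s,\eta_s}(\Phi))\dd s,\qquad t\in[0,T].
\end{equation}
Each is the marginal flow of a strong solution of \eqref{eq:mckean}. These solutions, and all particles in \eqref{eq:particles}, remain in $H$ almost surely.
\end{lemma}

If $H$ is a point, nothing moves and Theorem~\ref{thm:main} is trivial. Otherwise we pass to orthonormal coordinates on $H$ and project the Brownian motions. This preserves the equations and the assumptions, and it preserves admissibility up to a constant. \emph{From now on we therefore assume $H=\R^d$.} Nondegeneracy is then automatic.

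\begin{lemma}\label{lem:nondeg}
For every $k>0$ there are $c>0$, $\Lambda\ge2$ and $\Psi\in C_c^\infty(\R^d;\mathbb S^{d+1})$ with $0\preceq\Psi\preceq\Phi$ such that
\[
\rho_{t,\eta}(\Psi)\succeq2cI,\qquad F_t(\rho_{t,\eta}(\Phi))\in K_\Lambda
\]
whenever $t\le T$, $|\eta|\le k$ and $\Sigma\succeq0$.
\end{lemma}

\begin{theorem}\label{thm:existence}
Equation \eqref{eq:ode} has a solution on $[0,T]$, and every solution on an interval $[0,t_0]$ with $t_0>0$ extends to $[0,T]$.
\end{theorem}

Assumption~\ref{asp:leb} is not used here. Blow-up is excluded by the bound $\rho_t(w)\ge c(\det\Sigma_t)^{-1/2}$ for $t\ge t_0$, which takes the place of an upper growth condition on $f$.

\subsection{Uniqueness of the FPE}

\begin{lemma}\label{lem:deriv}
For admissible $g$, $t\in(0,T]$ and $\eta\in tK_\Lambda$,
\[
|\partial_\eta\rho_{t,\eta}(g)|\le Ct^{-1},\qquad|\partial^2_\eta\rho_{t,\eta}(g)|\le Ct^{-2}.
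\]
Under Assumption~\ref{asp:leb} we also have $|\partial_\eta\rho_{t,\eta}(\Phi)|\le\varepsilon(t)/t$, where $\varepsilon$ is bounded and $\varepsilon(0+)=0$.
\end{lemma}

The function $\varepsilon(t)/t$ need not be integrable, so Gr\"onwall's inequality does not apply. Let $(\mathcal H\xi)_t:=t^{-1}\int_0^t|\xi_s|\dd s$. Hardy's inequality states that $\|\mathcal H\xi\|_{L^p}\le\frac p{p-1}\|\xi\|_{L^p}$, and it yields the following substitute.

\begin{lemma}\label{lem:hardy}
Let $p\ge2$, and let $\varepsilon\ge0$ be bounded with $\varepsilon(0+)=0$. There is $N$ such that
\[
\|e^{-Nt}\varepsilon\,\mathcal H\xi\|_{L^p(0,T)}\le\tfrac34\|e^{-Nt}\xi\|_{L^p(0,T)}\qquad\text{for all }\xi\in L^p(0,T).
\]
In particular, if $\xi\in L^p(0,T)$ and $|\xi|\le r+\varepsilon\,\mathcal H\xi$, then $\|\xi\|_{L^p}\le C\|r\|_{L^p}$.
\end{lemma}

\begin{corollary}\label{cor:unique}
Under Assumption~\ref{asp:leb}, the solution of \eqref{eq:ode} is unique.
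\end{corollary}

Some condition of this kind is necessary.

\begin{proposition}\label{prop:counter}
Let $d=3$ and let $\rho_0$ be uniform on $\{\pm e_1,\pm e_2,\pm e_3\}$. For all $\beta,\lambda,T>0$ there is a Borel function $f$ taking two values for which \eqref{eq:fpe} has more than one weak solution.
\end{proposition}

\subsection{Convergence of the empirical measures}
Let $\theta_0^1,\dots,\theta_0^J$ be $\mathcal F_0$-measurable and independent with law $\rho_0$. A \emph{control} is a progressively measurable process $\gamma=(b,a)$ with values in $K_\Lambda$. It defines an ensemble
\begin{equation}\label{eq:controlled}
X^j_t:=e^{-t}Y^j_t,\qquad Y^j_t:=\theta^j_0+\int_0^tb_s\dd s+\int_0^t\sqrt{a_s}\dd W^j_s,\qquad \eta_t:=\int_0^t\gamma_s\dd s\in tK_\Lambda .
\end{equation}
The Burkholder--Davis--Gundy (BDG) inequality bounds all moments of $\sup_t|Y^j_t-\theta_0^j|$. Hence, uniformly in $j$, $J$ and $\gamma$,
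\begin{equation}\label{eq:basic}
\E\sup_{t\le T}\jb{X^j_t}^{(\kappa+1)p}\le C\quad\text{for each }p\ge1,\qquad \lim_{k\to\infty}\PP\Big(\sup_{t\le T}|X^j_t|>k\Big)=0 .
\end{equation}
If $\gamma$ is deterministic, the $X^j_t$ are independent with law $\rho_{t,\eta_t}$. In general they are dependent and $\eta_t$ is random. We study the discrepancy
\[
R_t(g):=\frac1J\sum_{j=1}^Jg(X^j_t)-\rho_{t,\eta_t}(g).
\]

\begin{proposition}\label{prop:key}
Fix $\Lambda\ge2$ and $p\ge2$. For all controls $\gamma$ and all admissible $g$:
\begin{enumerate}
\item[(i)] $\tn{R(g)}_p\le CJ^{-1/2}$.
\item[(ii)] $\|\E R(g)\|_{L^p(0,T)}\le CJ^{-1/2}\tn{\gamma-\bar\gamma}_{2p}$ for every deterministic control $\bar\gamma$.
\item[(iii)] If admissible $g_n$ tend to zero Lebesgue-a.e., then $\sup_{J,\gamma}\sqrt J\,\tn{R(g_n)}_p\to0$.
\end{enumerate}
\end{proposition}

Formally, $R_t(g)$ is an initial sampling error plus a stochastic integral of $\nabla Q^t_{\eta_t-\eta_s}g$. This integrand is not adapted, and it is singular at $s=t$. We predict the future increment of $\eta$ from the preceding increment of the same length. The prediction errors on all scales form a square function in time, and the integrands form a square function in space. Both are bounded in $L^p$, so no modulus of continuity of $g$ is needed and no logarithm is lost.

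Objects built from a deterministic control $\bar\gamma$ carry a bar. The matrix square root is Lipschitz on $K_\Lambda$, so BDG gives
\begin{equation}\label{eq:coupling}
\E\sup_{t\le T}|Y^j_t-\bar Y^j_t|^p\le C\tn{\gamma-\bar\gamma}_p^p,\qquad p\ge2 .
\end{equation}
Although $g$ is rough, the two discrepancies then agree to leading order.

\begin{lemma}\label{lem:decouple}
Let $\bar\gamma$ be a deterministic control. Let $\gamma=\gamma^J$ be controls with $\tn{\gamma-\bar\gamma}_4\le CJ^{-1/2}$. Then $\sqrt J\,\tn{R(g)-\bar R(g)}_2\to0$ for every admissible $g$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Existence and uniqueness follow from Lemma~\ref{lem:reduction}, Theorem~\ref{thm:existence} and Corollary~\ref{cor:unique}. Let $\bar\eta$ solve \eqref{eq:ode}, and put $\rho_t=\rho_{t,\bar\eta_t}$ and $\bar\gamma_t=F_t(\rho_t(\Phi))$. The ensemble with control $\bar\gamma$ is $\bar X^j=\bar\theta^j$.

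\emph{Step 1: the stopped system.} Take $c,\Psi$ from Lemma~\ref{lem:nondeg} with $k=\sup_t|\bar\eta_t|$, and let $\chi=\jb{x}^\kappa$. With $\inf\emptyset=\infty$, set
\[
\tau:=\inf\big\{t\in[0,T]:\ |\rho^J_t(\Psi)-\rho_t(\Psi)|+|\rho^J_t(\chi)-\rho_t(\chi)|\ge c\big\}.
\]
We have $\Psi\preceq\Phi\preceq C\chi I$. So $\rho^J_t(\Phi)$ for $t<\tau$, and $\rho_t(\Phi)$ for all $t$, lie in a fixed convex set $\{cI\preceq A\preceq CI\}$. Therefore
\[
\gamma_t:=F_t(\rho^J_t(\Phi))\one_{t<\tau}+\bar\gamma_t\one_{t\ge\tau}
\]
is a control, with $\Lambda$ independent of $J$. Its ensemble satisfies $X^j=\theta^{j,J}$ on $[0,\tau\wedge T]$. Put $\delta=\gamma-\bar\gamma$ and
\begin{equation}\label{eq:Xi}
\Xi_t(g):=\frac1J\sum_jg(X^j_t)-\rho_t(g)=R_t(g)+\rho_{t,\eta_t}(g)-\rho_{t,\bar\eta_t}(g).
\end{equation}
The segment from $\bar\eta_t$ to $\eta_t$ lies in $tK_\Lambda$. Lemma~\ref{lem:deriv} thus gives
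\[
|\delta|\le C|\Xi(\Phi)|\le C|R(\Phi)|+C\varepsilon\,\mathcal H\delta,\qquad |\Xi(g)|\le|R(g)|+C\mathcal H\delta .
\]
Apply Lemma~\ref{lem:hardy} to each path of the bounded process $\delta$, and then use Proposition~\ref{prop:key}(i) and \eqref{eq:coupling}. This gives
\begin{equation}\label{eq:stopped}
\tn{\delta}_p+\tn{\Xi(g)}_p+\Big(\E\sup_{t\le T}|X^j_t-\bar\theta^j_t|^p\Big)^{1/p}\le CJ^{-1/2}
\end{equation}
for $p\ge2$, and hence for all $p>0$.

\emph{Step 2: removing the stopping.} Let $\varphi$ be $\chi$ or an entry of $\Psi$. Then $|\varphi|+\jb{x}|\nabla\varphi|+|\nabla^2\varphi|\le C\jb{x}^{\kappa+1}$. By \eqref{eq:basic}, \eqref{eq:stopped} and H\"older's inequality, $\sup_t|\Xi_t(\varphi)-\bar R_t(\varphi)|$ is of order $J^{-1/2}$ in every $L^p(\PP)$. The same holds for $\sup_t|\bar R_t(\varphi)|$. Indeed, It\^o's formula writes $\bar R_t(\varphi)$ as a centered i.i.d.\ average, plus a time integral of such averages, plus an average of $J$ orthogonal martingales. The Marcinkiewicz--Zygmund and BDG inequalities bound these terms.

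On $\{\tau\le T\}$ we have $|\Xi_\tau(\Psi)|+|\Xi_\tau(\chi)|\ge c$ by continuity. Markov's inequality yields
\begin{equation}\label{eq:tau}
\PP(\tau\le T)\le C_nJ^{-n}\qquad\text{for every }n.
\end{equation}
Together with \eqref{eq:stopped}, this bounds $\E[(1\wedge D^{j,J})^p]$. If $\rho_0$ has a moment of order $q>p$, then Lemma~\ref{lem:moments} gives
\[
\E[(D^{j,J})^p\one_{\tau\le T}]\le (CJ^C)^{p/q}\,\PP(\tau\le T)^{1-p/q}\le CJ^{-p/2}.
\]
From here on, $O(J^{-1})$ denotes a process of that order in every norm $\tn{\cdot}_p$. We have
\begin{equation}\label{eq:transfer}
\rho^J(g)-\rho(g)=\Xi(g)+O(J^{-1}).
\end{equation}
To see this, note that the difference vanishes off $\{\tau\le T\}$. It is bounded in case (a), and in case (b) its moments grow polynomially in $J$ by Lemma~\ref{lem:moments}. So \eqref{eq:tau} applies. This completes part~1.

\emph{Step 3: linearization.} Define bounded linear operators on $L^p(0,T)$, $p\ge2$, by
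\[
(\mathcal A\xi)_t:=DF_t(\rho_t(\Phi))\,\xi_t,\qquad
(\mathcal B^g\xi)_t:=\partial_\eta\rho_{t,\eta}(g)\big|_{\eta=\bar\eta_t}\int_0^t\xi_s\dd s .
\]
By Lemmas~\ref{lem:deriv} and~\ref{lem:hardy}, $\mathcal A\mathcal B^\Phi$ is a strict contraction in an equivalent norm. Thus $\mathcal S:=(I-\mathcal A\mathcal B^\Phi)^{-1}\mathcal A$ is bounded. Taylor's formula gives
\[
|\delta-\mathcal A\Xi(\Phi)|\le C|\Xi(\Phi)|^2+C|\Xi(\Phi)|\one_{\tau\le T},\qquad
|\Xi(g)-R(g)-\mathcal B^g\delta|\le C(\mathcal H\delta)^2 .
\]
Both right-hand sides are $O(J^{-1})$ by \eqref{eq:stopped} and \eqref{eq:tau}. Solving for $\delta$ and using \eqref{eq:transfer}, we obtain
\begin{equation}\label{eq:expansion}
\delta=\mathcal SR(\Phi)+O(J^{-1}),\qquad
\rho^J(g)-\rho(g)=R(g)+\mathcal B^g\mathcal SR(\Phi)+O(J^{-1}).
\end{equation}
The operators are deterministic and so commute with expectation. By Proposition~\ref{prop:key}(ii) and \eqref{eq:stopped}, $\E R(g)$ and $\E R(\Phi)$ are $O(J^{-1})$. This proves part~2.

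\emph{Step 4: fluctuations.} By Lemma~\ref{lem:decouple}, we may replace $R$ by $\bar R$ in \eqref{eq:expansion} at the cost of $o(J^{-1/2})$ in $\tn{\cdot}_2$. The pair $(\bar R(g),\bar R(\Phi))$ is a centered average of i.i.d.\ square integrable elements of a Hilbert space. By the central limit theorem, $\sqrt J(\bar R(g),\bar R(\Phi))$ converges in law in $L^2(0,T)$ to the centered Gaussian process $(\mathbb G^g,\mathbb G^\Phi)$ with the covariance of $(g(\bar\theta_t),\Phi(\bar\theta_t))_{t\le T}$. Part~3 follows, with limit
\begin{equation}\label{eq:limit}
\mathbb G^g+\mathcal B^g(I-\mathcal A\mathcal B^\Phi)^{-1}\mathcal A\,\mathbb G^\Phi .
\end{equation}

\emph{Step 5: exactness.} In the same way, $\sqrt J\delta\to\mathcal S\mathbb G^\Phi$ in law. The first component of $DF_t(\rho_t(\Phi))\Phi(x)$ is $e^tw(x)(x-\Mb(\rho_t))/\rho_t(w)$, which has positive variance under $\rho_t$. Hence $\mathcal A\mathbb G^\Phi$ is not almost surely zero, and neither is $\mathcal S\mathbb G^\Phi$.

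Suppose that $\sqrt J\,\E[1\wedge D^{j,J}]\to0$ along a subsequence, with $j=j(J)$. Put $U=\sqrt J(Y^j-\bar Y^j)$. Then $\sup_t|U_t|\to0$ in probability by \eqref{eq:tau}, and in $L^2$ by \eqref{eq:stopped}. It\^o's formula and \eqref{eq:stopped} give
\[
J\,\tn{\sqrt a-\sqrt{\bar a}}_2^2=\E|U_T|^2-2\E\int_0^TU_t\cdot\sqrt J(b_t-\bar b_t)\dd t\longrightarrow0 .
\]
So $\sqrt J\tn{a-\bar a}_2\to0$, and the martingale part of $U$ tends to zero. Then its drift part tends to zero as well. It follows that $\sqrt J\int_0^t\delta_s\dd s\to0$ in probability for every $t$. This forces $\mathcal S\mathbb G^\Phi=0$ almost surely, a contradiction.
\end{proof}

\section{Conclusion}
On finite time intervals, the rate, the bias and the Gaussian fluctuations of CBS can be obtained without any continuity of the cost. What replaces continuity is that all particles share the same coefficients, so that their law is governed by finitely many accumulated quantities. We have not addressed uniqueness of the finite system for Borel costs, nor the dependence of the constants on $T$, $\beta$ and $d$.

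\appendix

\section{Proofs of Section~\ref{sec:particles}}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
We solve the equivalent martingale problem. For locally bounded Borel coefficients, the set of pairs (starting point, solution law) is Borel, since it is described by countably many integral identities. By Theorem~\ref{thm:selection}, solutions that exist for every starting point can be chosen measurably and then mixed. It therefore suffices to treat a deterministic configuration $x=(x^1,\dots,x^J)$.

If all $x^j$ coincide, the constant path is a solution. Otherwise we work in their affine hull, and so may assume that the unweighted empirical covariance $\Cov(x)$ is positive definite. For an empirical measure $\mu$ and $v\in\R^d$,
\[
\mu(w)\,v^\top\Cb(\mu)v=\min_{y\in\R}\frac1J\sum_jw(x^j)(v\cdot x^j-y)^2 .
\]
With $w_k=\inf_{B_k}w>0$, this gives
\begin{equation}\label{eq:compare}
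w_k\Cov(x)\preceq\Cb(\mu)\preceq w_k^{-1}\Cov(x)\qquad\text{for }|x|<k .
\end{equation}
So the coefficients are bounded and uniformly elliptic on $O_n=\{|x|<n,\ \det\Cov(x)>1/n\}$. Replace them outside $O_n$ by those of Brownian motion. Theorem~\ref{thm:krylov}(i) solves the modified problem from every point. Concatenating measurable families of these solutions \cite[Section 6.1]{sv}, we obtain consistent solutions of the original problem up to the exit times $\tau_n$ from $O_n$. They define a solution on $[0,T]$ provided $\PP(\tau_n\le T)\to0$ \cite[Theorem 1.3.5]{sv}.

Since $|\Mb|^2+\Tr\Cb\le|x|^2$, the probability of reaching $|x|=k$ by time $\tau_n\wedge T$ is at most $C_{J,x}k^{-2}$. Before this happens, the drift and the quadratic variation rate of $\log\det\Cov$ are bounded by a constant $C_{J,k}$ independent of $n$. Indeed, the first order part of the generator contributes $-2d$. The remaining terms are invariant under a common affine change of all particles, so we may evaluate them at a centered configuration with $\Cov=I$. There the derivatives of $\log\det\Cov$ are bounded, and so is the diffusion matrix by \eqref{eq:compare}. For large $n$, Markov's inequality now gives $\PP(\tau_n\le T)\le C_{J,x}k^{-2}+C_{J,k,x}/\log n$. Let $n\to\infty$ and then $k\to\infty$.
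\end{proof}

\section{Proofs of Section~\ref{sec:mfl}}\label{app:B}

\subsection{Proofs of preliminary results}
We use some elementary Gaussian bounds. Let $p_\eta$ be the density of $\mathcal N(m,\Sigma)$, and for a scalar $v>0$ let $p_v$ be that of $\mathcal N(0,vI)$. For $0<u\le T$ and $\eta\in uK_\Lambda$,
\begin{equation}\label{eq:G1}
u^{|\alpha|}|\partial_\eta^\alpha p_\eta|\le C_\alpha\,p_{Lu}
\end{equation}
for any sufficiently large $L=L(\Lambda)$. This follows from $\partial_mp_\eta=-\nabla p_\eta$, $\partial_\Sigma p_\eta=\frac12\nabla^2p_\eta$ and $|m|\le\Lambda\sqrt{Tu}$. For each $k\ge1$ we also have
\begin{equation}\label{eq:G2}
p_v(\cdot+z)\le C_k\,p_{2v}\quad\text{if }|z|\le k\sqrt v,\qquad p_v\le C_k\,p_{v'}\quad\text{if }v\le v'\le kv .
\end{equation}
Finally, for bounded $v$ and $r\in\R$,
\begin{equation}\label{eq:G3}
|\nabla P_vg|^2\le v^{-1}P_v(g^2),\qquad P_v\jb{\cdot}^r\le C\jb{\cdot}^r .
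\end{equation}
If $g$ has polynomial growth and $x$ is a Lebesgue point of $g$, then $P_v|g-g(x)|(x)\to0$ as $v\to0$.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $r=2+\log J$, $V(x)=(\sum_j\jb{x^j}^r)^{1/r}$ and $U=\log V$. Since $J^{1/r}\le e$, we have $\max_j\jb{x^j}\le V\le e\max_j\jb{x^j}$. H\"older's inequality gives $\sum_j\jb{x^j}^{r-i}\le e^iV^{r-i}$ for $i=1,2$. Moreover,
\[
\nabla_jU=V^{-r}\jb{x^j}^{r-2}x^j,\qquad\nabla_j^2U\preceq rV^{-r}\jb{x^j}^{r-2}I,\qquad |\Mb|^2+\Tr\Cb\le V^2 .
\]
Along a solution, $U$ therefore has drift at most $e+\lambda^{-1}e^2r$. Its martingale part $N$ has quadratic variation rate at most $2\lambda^{-1}e^2$. Hence
\[
\sup_{t\le T}V(\theta_t)^q\le CJ^CV(\theta_0)^q\exp\Big(q\sup_{t\le T}N_t\Big).
\]
The last factor has bounded conditional expectation given $\mathcal F_0$, and $\E V(\theta_0)^q\le e^qJ\rho_0(\jb{x}^q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
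Let $(\rho_t)$ be a weak solution. It is tight and $w$ is locally bounded below, so $\inf_t\rho_t(w)>0$. Thus $(b_t,a_t):=F_t(\rho_t(\Phi))$ is integrable in $t$. The weak formulation extends in the usual way to compactly supported time dependent test functions. Testing with $\varphi(e^tx)$ shows that the image $\nu_t$ of $\rho_t$ under $x\mapsto e^tx$ satisfies
\[
\nu_t(\varphi)=\rho_0(\varphi)+\int_0^t\nu_s\big(b_s\cdot\nabla\varphi+\tfrac12\Tr(a_s\nabla^2\varphi)\big)\dd s .
\]
The coefficients do not depend on $x$, so a cutoff argument allows $\varphi(x)=e^{i\xi\cdot x}$. Solving the resulting scalar linear equation gives $\nu_t=\rho_0*\mathcal N(\int_0^tb,\int_0^ta)$. This is \eqref{eq:ode}. Conversely, given a solution of \eqref{eq:ode}, formula \eqref{eq:controlled} with $\gamma=\dot\eta$ defines a strong solution of \eqref{eq:mckean} with marginals $\rho_{t,\eta_t}$. These solve \eqref{eq:fpe} by It\^o's formula.

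Let $\varphi$ be an affine function vanishing on $H$. Then
\[
\varphi(\Mb(\mu))^2+\nabla\varphi^\top\Cb(\mu)\nabla\varphi=\mu(w\varphi^2)/\mu(w).
\]
For $\mu=\rho_t$ this is at most $Cy_t$, where $y_t=\E\varphi(\bar\theta_t)^2$. The quantity $y_t$ is finite because $\varphi(\bar\theta_t)$ is Gaussian. It\^o's formula gives $\dot y\le Cy$ and $y_0=0$, so $y=0$. For $\mu=\rho^J_t$ the displayed expression is at most $y^J_t=\sum_j\varphi(\theta^{j,J}_t)^2$. So $e^{-C_Jt}y^J_t$ is a nonnegative local supermartingale starting at zero, and it vanishes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nondeg}]
Since $\rho_0$ is not carried by a hyperplane, neither is any $\rho_{t,\eta}$. Let $\chi_n\uparrow1$ be nonnegative smooth compactly supported functions, and put $\Psi_n=\chi_n\Phi/w\in C_c^\infty$. For each $(t,\eta)$, the matrix $\rho_{t,\eta}(\Psi_n)$ is positive definite for large $n$. It is continuous in $(t,\eta)$ and increasing in $n$. By compactness, one $n$ works for all the parameters considered. Take $\Psi=(\inf_{\operatorname{supp}\chi_n}w)\Psi_n$. Then $2cI\preceq\rho_{t,\eta}(\Psi)\preceq\rho_{t,\eta}(\Phi)\preceq CI$ for suitable $c,C$, which also gives $\Lambda$.
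\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
We have $Q^t_\eta g(y)=\int g(e^{-t}(y+\xi))p_\eta(\xi)\dd\xi$. By \eqref{eq:G1}--\eqref{eq:G3},
\begin{equation}\label{eq:Qder}
t^{|\alpha|}|\partial^\alpha_\eta Q^t_\eta g(y)|\le CP_{Lt}|g|(e^{-t}y)\le C\jb{y}^\kappa .
\end{equation}
Integration against $\rho_0$ gives the first two bounds. Since $\partial_\eta Q^t_\eta$ annihilates constants, the third holds with
\[
\varepsilon(t)=C\int P_{Lt}|\Phi-\Phi(y)|(e^{-t}y)\dd\rho_0(y).
\]
The integrand is at most $C\jb{y}^\kappa$. For $t\le\jb{y}^{-2}$ we have $|e^{-t}y-y|\le\sqrt t$, so by \eqref{eq:G2} the integrand is also at most $CP_{2Lt}|\Phi-\Phi(y)|(y)$. Every Lebesgue point of $f$ is one of $\Phi$, because $|w(x)-w(y)|\le\beta|f(x)-f(y)|$. Dominated convergence gives $\varepsilon(0+)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
Choose $C_1>0$ with $\varepsilon(t)/t\le1/(4t)+C_1$. With $y_t=e^{-Nt}|\xi_t|$,
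\[
e^{-Nt}\varepsilon(t)(\mathcal H\xi)_t\le\tfrac14(\mathcal Hy)_t+C_1\int_0^te^{-N(t-s)}y_s\dd s .
\]
By the inequalities of Hardy and Young, the right-hand side has $L^p$ norm at most $(\frac12+C_1/N)\|y\|_{L^p}$. Take $N=4C_1$. The last assertion follows by absorption.
\end{proof}

\subsection{Proofs for the limiting equation}
Write $V(t,\eta)=F_t(\rho_{t,\eta}(\Phi))$. This function is continuous where $\Sigma\succ0$. Indeed, $\rho_{t,\eta}$ is continuous there in total variation by Scheff\'e's lemma, and $\Phi$ is locally uniformly integrable under these measures.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Take $\Lambda$ from Lemma~\ref{lem:nondeg} with $k=1$, and choose $t_0>0$ so small that $t_0K_\Lambda$ lies in the open unit ball. Fix $\zeta\in K_\Lambda$. By Peano's theorem, $\dot\eta=V(t,\eta)$ has a solution on $[1/n,t_0]$ with $\eta_{1/n}=\zeta/n$, and $\eta_t\in tK_\Lambda$ by convexity. Extend it by $\eta_t=t\zeta$ on $[0,1/n]$. These functions are uniformly Lipschitz. By dominated convergence, any uniform limit point solves \eqref{eq:ode} on $[0,t_0]$.

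Any solution on $[0,t_0]$ has $\Sigma_{t_0}\succ0$ by Lemma~\ref{lem:nondeg}, and $\Sigma_t$ is increasing. By the same lemma and Peano's theorem, the solution can be continued as long as it stays bounded. It remains to bound it for $t\ge t_0$.

For such $t$, $\rho_t$ has a positive smooth density that solves \eqref{eq:fpe} classically. Write $M=\Mb(\rho_t)$, $A=\Cb(\rho_t)\succ0$ and $z=\nabla\log\rho_t$. As $\rho_t$ is a convolution with a Gaussian of covariance $e^{-2t}\Sigma_t$, we have $\nabla^2\log\rho_t\succeq-e^{2t}\Sigma_t^{-1}$. Completing the square and using $\dot\Sigma=2\lambda^{-1}e^{2t}A$ gives
\begin{align*}
\frac{\partial_t\rho_t}{\rho_t}
&=d+(x-M)\cdot z+\lambda^{-1}z^\top Az+\lambda^{-1}\Tr(A\nabla^2\log\rho_t)\\
&\ge-\frac\lambda4(x-M)^\top A^{-1}(x-M)-\frac12\frac{\mathrm d}{\mathrm dt}\log\det\Sigma_t .
\end{align*}
Let $Z_t=\rho_t(w)$, and integrate this inequality against $\pi_t=w\rho_t/Z_t$, which has mean $M$ and covariance $A$. We may differentiate $Z_t$ under the integral because $\int w|\partial_t\rho_t|$ is locally bounded. For the term $w\,x\cdot\nabla\rho_t$ this uses the boundedness of $\jb{x}w$ in case (a), and the first moment of $\rho_0$ in case (b). We obtain
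\[
\frac{\mathrm d}{\mathrm dt}\Big(\log Z_t+\frac12\log\det\Sigma_t\Big)\ge-\frac{\lambda d}4 .
\]
With $y_t=e+|m_t|^2+\Tr\Sigma_t$, it follows that $Z_t\ge cy_t^{-d/2}$ for $t\ge t_0$. Also $\dot y\le C(y+\pi_t(|x|^2))$.

In case (a),
\[
\pi_t(|x|^2)\le\pi_t(|x|^{d+2})^{2/(d+2)}\le CZ_t^{-2/(d+2)}\le Cy_t .
\]
In case (b), write $x=e^{-t}(x_0+m_t+\sqrt{\Sigma_t}G)$ with $x_0\sim\rho_0$. Let $\tilde\E$ be the expectation with density $w(x)/Z_t\le1/Z_t$. As above, $\tilde\E|x_0|^2\le CZ_t^{-2/(d+2)}\le Cy_t$. Jensen's inequality gives $\tilde\E|G|^2\le4\log(Z_t^{-1}\E e^{|G|^2/4})\le C\log y_t$. Thus $\dot y\le Cy\log y$ in both cases, and $y$ stays bounded up to time $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
Two solutions $\eta,\eta'$ are bounded. By Lemma~\ref{lem:nondeg}, their derivatives lie in a common $K_\Lambda$, so $\eta_t,\eta'_t\in tK_\Lambda$. By Lemma~\ref{lem:deriv}, the bounded function $\xi=\dot\eta-\dot\eta'$ satisfies $|\xi|\le C\varepsilon\,\mathcal H\xi$. Lemma~\ref{lem:hardy} gives $\xi=0$.
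\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For small $\alpha,\epsilon>0$ consider the double cones $E_i=\{y:|y_i|\ge(1-\alpha)|y|\}$. Put $w=1$ on the six sets $\pm e_i+(E_i\cap B_{1/2})$ and $w=\epsilon$ elsewhere, and let $f=-\beta^{-1}\log w$. The problem is invariant under sign changes and permutations of the coordinates. So if $\eta=(0,\diag(\sigma_1,\sigma_2,\sigma_2))$, then $V(t,\eta)=(0,\diag(V_1,V_2,V_2))$ with $V_1/V_2=\rho_{t,\eta}(x_1^2w)/\rho_{t,\eta}(x_2^2w)$.

Let $A=\diag(2,1,1)$, and let $\pi_i$ be the mass of $E_i$ under $\mathcal N(0,A)$. Consider $\eta=(0,\sigma A)\in tK_\Lambda$, with $\Lambda$ as in the proof of Theorem~\ref{thm:existence}. The six Gaussian components of $\rho_{t,\eta}$ have width of order $\sqrt t$, and their centers are within $t$ of the points $\pm e_i$. Hence, uniformly in such $\eta$,
\[
\frac{V_1}{V_2}\longrightarrow\frac{\epsilon+(1-\epsilon)\pi_1}{\epsilon+(1-\epsilon)\pi_2}\qquad\text{as }t\to0 .
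\]
The direction of an $\mathcal N(0,A)$ vector has density proportional to $(y^\top A^{-1}y)^{-3/2}$ on the sphere. Thus $\pi_1/\pi_2\to2^{3/2}$ as $\alpha\to0$. Fix $\alpha$ and then $\epsilon$ so that the displayed limit exceeds $2$. Then $V_1>2V_2$ for all these $\eta$ and all $t\le t_0$, if $t_0$ is small.

Run the construction in the proof of Theorem~\ref{thm:existence} with $\zeta=(0,A)$, within the two-parameter family above. Whenever $\sigma_1-2\sigma_2$ vanishes, its derivative is positive. So the approximations and their limit satisfy $\sigma_1\ge2\sigma_2>0$ on $(0,t_0]$. Extend the limit to $[0,T]$. Exchanging the first two coordinates gives a solution with a different covariance.
\end{proof}

\subsection{Proofs for the empirical measures}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Fix a deterministic control $\bar\gamma$; for (i) and (iii) take $\bar\gamma=(0,I)$. Put $\delta=\gamma-\bar\gamma$ on $[0,T]$ and $\delta=0$ elsewhere. Let $O$ be the interior of $K_{2\Lambda}$. Let $\mathbb H$ be the $L^2$ Sobolev space on $O$ of an integer order larger than $1+\frac12\dim\mathbb V$, so that $\mathbb H$ embeds into $C^1(\overline O)$. Write $\mu_s=\frac1J\sum_j\delta_{Y^j_s}$.

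\emph{Step 1: decomposition by scales.} Fix $t\in(0,T]$, abbreviate $Q=Q^t$, and let $\ell=1-1/(4\Lambda^2)$. Put $v_0=t$, and let $v_1>v_2>\dots$ be those numbers $T\ell^i$, $i\in\mathbb N$, that are smaller than $t$. Then $v_{k+1}\ge\ell v_k$. Put $s_k=t-v_k$. For $s\in[s_k,s_{k+1}]$ and $\zeta\in O$ define
\[
\vartheta_k(s,\zeta):=v_k\zeta-(\eta_s-\eta_{s_k}).
\]
Since $s-s_k\le v_k/(4\Lambda^2)$, its matrix part lies between $v_kI/(4\Lambda)$ and $2\Lambda v_kI$, and its vector part has norm at most $3\Lambda v_k$. As $\frac34v_k\le t-s\le v_k$, we get
\begin{equation}\label{eq:cone}
\vartheta_k(s,\zeta)\in(t-s)K_{4\Lambda}.
\end{equation}
Define random elements of $\mathbb H$ by $N_{-1}(\zeta):=(\mu_0-\rho_0)(Q_{t\zeta}g)$ and, for $k\ge0$,
\begin{align}
N_k(\zeta)&:=\mu_{s_{k+1}}(Q_{\vartheta_k(s_{k+1},\zeta)}g)-\mu_{s_k}(Q_{v_k\zeta}g)\notag\\
&\phantom{:}=\frac1J\sum_j\int_{s_k}^{s_{k+1}}\nabla Q_{\vartheta_k(s,\zeta)}g(Y^j_s)\cdot\sqrt{a_s}\dd W^j_s .\label{eq:Nk}
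\end{align}
The second line is It\^o's formula, in which the drift cancels because $\partial_mQ=\nabla Q$ and $\partial_\Sigma Q=\frac12\nabla^2Q$. For fixed $k$, the integrand is bounded in $\mathbb H$ by a multiple of $\jb{X^j_s}^\kappa$. So \eqref{eq:Nk} holds in $\mathbb H$, and $\E[N_k\mid\mathcal F_{s_k}]=0$. Also $\E N_{-1}=0$.

Let $\zeta^*_k=(\eta_t-\eta_{s_k})/v_k\in K_\Lambda$ for $k\ge0$, and $\zeta^*_{-1}=\zeta^*_0$. At these points the sum telescopes:
\[
\sum_{k=-1}^{n-1}N_k(\zeta^*_k)=\mu_{s_n}(Q_{\eta_t-\eta_{s_n}}g)-\rho_{t,\eta_t}(g).
\]
Theorem~\ref{thm:krylov}(ii), applied to $Y^j$ and the function $h(e^{-s}y)$, gives
\begin{equation}\label{eq:krylov}
\E\int_0^T|h(X^j_s)|\dd s\le C\|h\|_{L^{d+1}(\R^d)} .
\end{equation}
Hence, for almost every $t$, each $X^j_t$ is almost surely a Lebesgue point of $g$. On the event $|Y^j_t-Y^j_{s_n}|\le M\sqrt{v_n}$, the bounds \eqref{eq:G1} and \eqref{eq:G2} give
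\[
|Q_{\eta_t-\eta_{s_n}}g(Y^j_{s_n})-g(X^j_t)|\le C_MP_{2Lv_n}|g-g(X^j_t)|(X^j_t),
\]
and the right-hand side tends to zero. The complement of this event has probability at most $C/M^2$. Thus, for almost every $t$, $R_t(g)=\sum_{k\ge-1}N_k(\zeta_k^*)$ in probability.

\emph{Step 2: prediction.} Let $\Pi$ be the nearest point projection onto $K_\Lambda$. For $k\ge0$ put
\[
\zeta_k:=\Pi\Big(\frac1{v_k}\int_{s_k}^t\bar\gamma_s\dd s+\frac1{v_k}\int_{s_k-v_k}^{s_k}\delta_s\dd s\Big),
\]
and let $\zeta_{-1}=\zeta_0$. Then $\zeta_k$ is $\mathcal F_{s_k}$-measurable, and $\zeta_{-1}$ is deterministic. Define
\[
S_t^2:=\sum_{k\ge-1}\|N_k\|_{\mathbb H}^2,\qquad\Gamma_t^2:=\sum_{k\ge-1}|\zeta_k^*-\zeta_k|^2 .
\]
The $N_k(\zeta_k)$ are martingale differences bounded by $C\|N_k\|_{\mathbb H}$. Steps 3 and 4 show that $\E S_t^p<\infty$ for almost every $t$. For such $t$, Burkholder's inequality shows that $\sum_kN_k(\zeta_k)$ is centered with $p$-th moment at most $C\E S_t^p$. By the Sobolev embedding and Cauchy--Schwarz,
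\[
\sum_k|N_k(\zeta_k^*)-N_k(\zeta_k)|\le C\Gamma_tS_t .
\]
Since $\Pi$ is $1$-Lipschitz and fixes $\zeta_k^*$, we have $|\zeta^*_k-\zeta_k|\le|h_{v_k}*\delta(t)|$, with $h_v$ as in Theorem~\ref{thm:square}(ii). For $k=0$ this is at most $(\mathcal H\delta)_t$. Therefore
\[
\Gamma_t^2\le2(\mathcal H\delta)_t^2+\sum_{i\in\mathbb N}|h_{T\ell^i}*\delta(t)|^2 .
\]
Applying Hardy's inequality and Theorem~\ref{thm:square}(ii) to each path gives $\tn{\Gamma}_{2p}\le C\tn{\delta}_{2p}$. As $\delta$ is bounded, H\"older's inequality yields
\begin{equation}\label{eq:RS}
\tn{R(g)}_p\le C\tn{S}_{2p},\qquad\|\E R(g)\|_{L^p(0,T)}\le C\tn{\delta}_{2p}\tn{S}_{2p}.
\end{equation}

\emph{Step 3: reduction to a spatial square function.} Let $c_0=e^{-2T}/(16\Lambda)$. For a large constant $L$, define
\begin{gather*}
q_v:=P_{Lv}|\nabla P_vg|^2,\qquad \mathcal G_g:=\int_0^Tq_v\dd v,\\
r_g(x):=\sup\big\{u^{-1}P_{Lu}(g^2)(e^{-u}x):\ \jb{x}^{-2}\le u\le T\big\},
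\end{gather*}
where $\sup\emptyset=0$. We claim that, for $s\in[s_k,s_{k+1}]$ and $u=t-s$,
\begin{equation}\label{eq:pointwise}
\|\nabla Q_{\vartheta_k(s,\cdot)}g(e^sx)\|_{\mathbb H}^2\le Cr_g(x)+\frac Cu\int_{c_0u}^{2c_0u}q_v(x)\dd v .
\end{equation}
Let $v\in[c_0u,2c_0u]$ and write $\vartheta_k(s,\zeta)=(m,\Sigma)$. By \eqref{eq:cone}, $\vartheta':=(e^{-t}m,e^{-2t}\Sigma-vI)$ lies in $uK_{1/c_0}$. Splitting off the Gaussian of variance $v$ gives
\[
\nabla Q_{\vartheta_k(s,\zeta)}g(e^sx)=e^{-t}\int\nabla P_vg(e^{-u}x+\xi)\,p_{\vartheta'}(\xi)\dd\xi .
\]
Each $\zeta$-derivative is a $\vartheta'$-derivative times a factor at most $v_k\le2u$. By \eqref{eq:G1} and Jensen's inequality, the left-hand side of \eqref{eq:pointwise} is at most $CP_{L'u}|\nabla P_vg|^2(e^{-u}x)$ for some $L'\ge1$. Take $L\ge2L'/c_0$. If $u\le\jb{x}^{-2}$, then $|e^{-u}x-x|\le\sqrt u$, and \eqref{eq:G2} bounds this expression by $Cq_v(x)$. Otherwise \eqref{eq:G2} and \eqref{eq:G3} bound it by $Cr_g(x)$. Averaging over $v$ proves \eqref{eq:pointwise}.

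Regard $(N_k)_{k\ge0}$ as a single stochastic integral with values in $\ell^2(\mathbb H)$. The $W^j$ are independent, so the Hilbert space BDG inequality and \eqref{eq:pointwise} give
\[
\E\Big(\sum_{k\ge0}\|N_k\|_{\mathbb H}^2\Big)^p\le\frac C{J^{p}}\,\frac1J\sum_j\E\Big(\int_0^Tr_g(X^j_s)\dd s+A^j_t\Big)^p,
\]
where
\[
A^j_t:=\int_0^t\frac1{t-s}\int_{c_0(t-s)}^{2c_0(t-s)}q_v(X^j_s)\dd v\dd s .
\]
We bound $A^j$ by duality. Let $\alpha\ge0$ be supported in $[0,T]$, and let $\alpha^*(s)=\sup_{h>0}h^{-1}\int_s^{s+h}\alpha$. By Fubini's theorem,
\[
\int_0^T\alpha(t)A^j_t\dd t\le\int_0^T\!\!\int_0^Tq_v(X^j_s)\int_{v/(2c_0)}^{v/c_0}\frac{\alpha(s+u)}u\dd u\dd v\dd s\le2\int_0^T\mathcal G_g(X^j_s)\alpha^*(s)\dd s .
\]
The Hardy--Littlewood maximal inequality now gives $\|A^j\|_{L^p(0,T)}\le C\|\mathcal G_g(X^j)\|_{L^p(0,T)}$ for each path.

The term $N_{-1}$ is a centered i.i.d.\ average in $\mathbb H$. We bound it by the Marcinkiewicz--Zygmund inequality and \eqref{eq:Qder}, enlarging $L$ if necessary. Altogether,
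\begin{equation}\label{eq:Sbound}
\tn{S}_{2p}^{2p}\le CJ^{-p}\big(I_p(g)+I'_p(g)\big),
\end{equation}
where
\[
I_p(g):=\max_j\E\int_0^T(r_g+\mathcal G_g)^p(X^j_s)\dd s,\qquad
I'_p(g):=\int_0^T\!\!\int\big(P_{Lt}|g|(e^{-t}y)\big)^{2p}\dd\rho_0(y)\dd t .
\]

\emph{Step 4: proof of (i) and (ii).} By \eqref{eq:G3}, $I_p'(g)\le C$ and $r_g\le C\jb{x}^{2\kappa+2}$. The contribution of $r_g$ to $I_p(g)$ is thus bounded by \eqref{eq:basic}.

For $h\ge0$ with Hardy--Littlewood maximal function $h^*$, the symmetry of $P_{Lv}$ gives
\[
\int\mathcal G_g\,h\dd x\le\int\Big(\int_0^T|\nabla P_vg|^2\dd v\Big)h^*\dd x .
\]
By duality and Theorem~\ref{thm:square}(i),
\begin{equation}\label{eq:LP}
\|\mathcal G_g\|_{L^q}\le C\|g\|_{L^{2q}}^2,\qquad1<q<\infty .
\end{equation}
In case (a) take $q=p(d+1)$. Then $\jb{x}^{-1}\in L^{2q}$, and \eqref{eq:krylov} gives $I_p(g)\le C$.

For a local version, split $g$ at the boundary of $B_{k+1}$. We have $\int_0^Tv^{-1}p_{(L+1)v}(\xi)\dd v\le Ce^{-c|\xi|^2}$ for $|\xi|\ge1$. With \eqref{eq:G3} this gives
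\begin{equation}\label{eq:local}
\mathcal G_g(x)\le2\mathcal G_{g\one_{B_{k+1}}}(x)+C\int g(x+\xi)^2e^{-c|\xi|^2}\dd\xi,\qquad x\in B_k .
\end{equation}
In case (b) take $q=2p(d+1)$. By \eqref{eq:LP} and \eqref{eq:local}, $\|\mathcal G_g\|_{L^q(B_k)}\le Ck^5$ for $k\ge1$. Summing over dyadic annuli gives $\|\jb{x}^{-6}\mathcal G_g\|_{L^q}\le C$. Now Cauchy--Schwarz, \eqref{eq:krylov} with $h=(\jb{x}^{-6}\mathcal G_g)^{2p}$, and \eqref{eq:basic} give $I_p(g)\le C$ again.

So $\tn{S}_{2p}\le CJ^{-1/2}$ in both cases, and \eqref{eq:RS} proves (i) and (ii).

\emph{Step 5: proof of (iii).} By dominated convergence, $I'_p(g_n)\to0$ and $r_{g_n}\to0$ pointwise. By \eqref{eq:LP} and \eqref{eq:local}, $\mathcal G_{g_n}\to0$ in measure on every ball. For $\epsilon>0$ let $E_n=\{r_{g_n}+\mathcal G_{g_n}>\epsilon\}$. Use \eqref{eq:krylov} on $E_n\cap B_k$ and \eqref{eq:basic} outside $B_k$. This shows that $\E\int_0^T\one_{E_n}(X^j_s)\dd s\to0$, uniformly in $j$, $J$ and $\gamma$. Since $I_{2p}(g_n)\le C$, Cauchy--Schwarz gives $\limsup_n\sup_{J,\gamma}I_p(g_n)\le T\epsilon^p$. Let $\epsilon\to0$ and apply \eqref{eq:RS} and \eqref{eq:Sbound}.
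\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Choose $g_n\in C_c^\infty$ with $|g_n|\le2\jb{x}^\kappa$ and $g_n\to g$ almost everywhere. Proposition~\ref{prop:key}(iii) applies to $(g-g_n)/3$, for both $\gamma$ and $\bar\gamma$. It therefore suffices to prove $\tn{R(g)-\bar R(g)}_2\le C_gJ^{-1}$ for $g\in C_c^\infty$.

Fix $t$, and put $u_s=Q^t_{\bar\eta_t-\bar\eta_s}g$ and $\mathcal D=(\nabla,\frac12\nabla^2)$. All spatial derivatives of $u_s$ are bounded, uniformly in $s\le t\le T$, and $\partial_su_s=-\bar\gamma_s\cdot\mathcal Du_s$. It\^o's formula gives
\begin{align*}
\frac1J\sum_j\big(g(X^j_t)-g(\bar X^j_t)\big)
={}&\int_0^t(\gamma_s-\bar\gamma_s)\cdot\frac1J\sum_j\mathcal Du_s(Y^j_s)\dd s\\
&+\frac1J\sum_j\int_0^t\big(\sqrt{a_s}\,\nabla u_s(Y^j_s)-\sqrt{\bar a_s}\,\nabla u_s(\bar Y^j_s)\big)\cdot\mathrm dW^j_s .
\end{align*}
By orthogonality and \eqref{eq:coupling}, the last line is at most $C_gJ^{-1}$ in $L^2(\PP)$.

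The function $\mathcal Du_s$ solves the same backward equation as $u_s$. Hence
\[
\E\,\mathcal Du_s(\bar Y^j_s)=\rho_0(\mathcal Du_0)=\partial_\eta\rho_{t,\eta}(g)\big|_{\eta=\bar\eta_t}.
\]
By \eqref{eq:coupling} and the independence of the $\bar Y^j$, the average $\frac1J\sum_j\mathcal Du_s(Y^j_s)$ is within $C_gJ^{-1/2}$ of this value in $L^4(\PP)$. So the first integral equals $(\eta_t-\bar\eta_t)\cdot\rho_0(\mathcal Du_0)$ up to $C_gJ^{-1}$ in $L^2(\PP)$. As $\partial_\eta^2\rho_{t,\eta}(g)$ is bounded, this in turn equals $\rho_{t,\eta_t}(g)-\rho_{t,\bar\eta_t}(g)$ up to an error of the same order. All bounds are uniform in $t$, which proves the claim.
\end{proof}

\section{Additional results used in the proofs}\label{app:C}

\begin{theorem}[{\cite[Sections 2.3 and 2.6]{krylov}}]\label{thm:krylov}
\leavevmode
\begin{enumerate}
\item[(i)] An SDE with bounded Borel coefficients and a symmetric, uniformly positive definite diffusion coefficient has a weak solution from every starting point.
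\item[(ii)] Let $\mathrm dY=b\dd t+\sqrt a\dd W$ in $\R^d$, with $(b,a)$ progressively measurable and $K_\Lambda$-valued. Then, for every Borel function $h$,
\[
\E\int_0^T|h(s,Y_s)|\dd s\le C(d,\Lambda,T)\|h\|_{L^{d+1}([0,T]\times\R^d)} .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Square functions]\label{thm:square}
Let $1<q<\infty$.
\begin{enumerate}
\item[(i)] \cite[Chapter I]{stein} For $g\in L^q(\R^d)$,
$\big\|(\int_0^\infty|\nabla P_vg|^2\dd v)^{1/2}\big\|_{L^q}\le C\|g\|_{L^q}$.
\item[(ii)] \cite[Theorem B]{dr} Let $h_v=v^{-1}(\one_{[0,v]}-\one_{[v,2v]})$ and $\ell\in(0,1)$. For $\xi\in L^q(\R)$,
\[
\Big\|\Big(\sum_{i\in\mathbb Z}|h_{T\ell^i}*\xi|^2\Big)^{1/2}\Big\|_{L^q}\le C\|\xi\|_{L^q}.
\]
\end{enumerate}
\end{theorem}

The hypotheses of \cite[Theorem B]{dr} hold in (ii) because the scales are lacunary, $|\hat h_v(y)|\le C\min(|vy|,|vy|^{-1})$, and $\sup_v|h_v|*|\xi|$ is bounded by a multiple of the Hardy--Littlewood maximal function.

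\begin{theorem}[{Jankov--von Neumann, \cite[Theorem 18.1]{kechris}}]\label{thm:selection}
Let $E$ and $E'$ be Polish spaces. A Borel subset of $E\times E'$ whose projection is all of $E$ contains the graph of a universally measurable map $E\to E'$.
\end{theorem}

\end{document}
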